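\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[theorem]{Example}
\newtheorem{definition}{Definition}[section]
\newcommand\R{\mathbb R}
\newcommand\M{\mathcal M}
\newcommand\E{\mathbb E}

\begin{document}
\title[Policies that determine all stationary distributions]{Almost Any $n+1$ Policies Determine All Stationary Distributions of a Unichain Markov Decision Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a unichain MDP with a choice between two actions in $n$ states. A note of Ortner states that the stationary distributions of any $n+1$ distinct policies determine those of all their combinations. We show that this can fail, and give an exact criterion for when a family of policies determines another policy. Our main result is that in every unichain MDP the statement holds for all but a fraction $O(n^{-1/2})$ of the families, with an absolute constant. This extends Koml\'os' theorem on random matrices. A fixed family works in almost all MDPs or in none, according to a Hall-type condition. These results carry over to arbitrary finite action sets, with the optimal number of policies. Deciding whether a given policy is determined in all unichain MDPs is coNP-hard.
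\end{abstract}
\maketitle

\section{Introduction}

\begin{definition}
A \emph{Markov decision process} (MDP) $\M$ is given by
\begin{enumerate}
\item[(i)] a finite set $S$ of $N\ge2$ \emph{states},
\item[(ii)] a finite nonempty set $A_s$ of \emph{actions} for each state $s$, and
\item[(iii)] a distribution $p_a(s,\cdot)$ of the next state for each $s\in S$ and $a\in A_s$.
\end{enumerate}
A \emph{policy} $\pi$ assigns to each state $s$ a distribution $\pi(\cdot|s)$ on $A_s$. It is \emph{deterministic} if each of these is concentrated on one action $\pi(s)$.
\end{definition}

Following $\pi$ produces a Markov chain with transition matrix $P_\pi(s,t)=\sum_a\pi(a|s)p_a(s,t)$.

\begin{definition}
As in \cite{ortner}, we call $\M$ \emph{unichain} if $P_\pi$ is irreducible for every deterministic policy $\pi$, and hence for every policy.
\end{definition}

In a unichain MDP each policy $\pi$ has a strictly positive stationary distribution $\mu_\pi$, and the solutions of $\nu P_\pi=\nu$ are its multiples (see \cite{ks}).

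Ortner \cite[Theorem 2.1]{ortner} considers $n+1$ distinct deterministic policies that agree outside $n$ states with two actions each. He states that their stationary distributions determine those of all their combinations, and gives a formula. His proof constructs an invariant vector and normalizes it. However, this vector may be zero, and then the conclusion itself fails (Example \ref{exa}). We determine exactly when this happens, and show that in every unichain MDP it happens only for a vanishing fraction of the families.

The later paper \cite{ortner2} gives conditions and formulas for linear dependence of $n+2$ stationary distributions in the two-action setting. We have not had access to its text, and our comparison is with \cite{ortner}. Affine relations between the entries of a perturbed stationary distribution are studied in physics as mutual linearity \cite{bs}. The linear description of state-action frequencies that we use is classical \cite{derman}; see \cite{mm} for their geometry.

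\section{Main Theorem and Proof}

Let $n\ge1$ be the number of states with more than one action, and put
\[ q:=\max_s|A_s|,\qquad d:=\sum_s(|A_s|-1). \]
After deleting unused actions, the setting of \cite{ortner} is the case $q=2$, $d=n$.

A finite family $\Pi$ of policies \emph{determines} the policy $\pi$ in $\M$ if every unichain MDP on the same states and actions that has the same $\mu_\sigma$ as $\M$ for all $\sigma\in\Pi$ also has the same $\mu_\pi$. The family is \emph{complete} in $\M$ if it determines every policy. We will see that it is equivalent to require this for the deterministic policies only.

For a nonempty finite set $K$ of policies let
\[ d(K):=\sum_{s}\big(\dim\operatorname{span}\{\sigma(\cdot|s):\sigma\in K\}-1\big). \]
For deterministic policies and $q=2$, this counts the states in which the members of $K$ do not all agree. We call $\Pi$ a \emph{Hall family} if $d(K)\ge|K|-1$ for all nonempty $K\subseteq\Pi$. ``Almost all MDPs'' refers to Lebesgue measure on the transition probabilities.

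\begin{theorem}\label{main}
Let $\M$ be a unichain MDP.
\begin{enumerate}
\item[(i)] Any complete family has at least $d+1$ members. On the other hand, $d+1$ deterministic policies drawn independently and uniformly at random are complete in $\M$ with probability at least
\[ 1-\frac{5000\,q^4}{\sqrt{d+1}}. \]
\item[(ii)] Let $\pi_1,\dots,\pi_{d+1}$ have stationary distributions $\mu_1,\dots,\mu_{d+1}$, and let $\pi$ be any policy. Omit one action in each state, and index the columns of a $(d+1)\times d$ matrix $B$ by the remaining pairs $(t,a)$:
\[ B_{k,(t,a)}:=\mu_k(t)\big(\pi_k(a|t)-\pi(a|t)\big). \]
Then $\pi_1,\dots,\pi_{d+1}$ are complete in $\M$ if and only if $\det(\mathbf 1\,|\,B)\neq0$. In this case
\[ \mu_\pi(s)=\frac{\det\big((\mu_k(s))_k\,|\,B\big)}{\det(\mathbf 1\,|\,B)}. \]
\item[(iii)] A set of $d+1$ policies is complete in almost all MDPs if it is a Hall family, and in no unichain MDP otherwise.
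\end{enumerate}
\end{theorem}

For two actions and deterministic $\pi_k$, expanding the determinants in (ii) gives the formula of \cite[Theorem 2.3]{ortner}. Thus that formula reads $0/0$ exactly when the data fail to determine all stationary distributions. By (i), this occurs for a fraction $O(n^{-1/2})$ of the sets of $n+1$ policies, regardless of the number of states, the transition probabilities and the mixing times.

In the \emph{uniform} MDP, where all $p_a(s,t)$ equal $1/N$, the case $q=2$ of (i) is Koml\'os' theorem that a random $\pm1$ matrix is singular with probability $O(n^{-1/2})$, see \cite{komlos} and \cite[Chapter 14]{rg}. For that particular MDP the probability is known to be exponentially small \cite{tikh}. We do not know whether this is so for all unichain MDPs.

The following example shows that exceptions do occur.

\begin{exa}\label{exa}
Let $S=\{s_1,s_2,s_3\}$ with actions $0,1$ in each state, and write deterministic policies as words. Let $\M$ be uniform, and obtain $\M'$ from it by setting
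\[ p_1(s_1,\cdot)=(\tfrac12,\tfrac16,\tfrac13),\qquad p_1(s_2,\cdot)=(\tfrac16,\tfrac12,\tfrac13). \]
The policies $000$, $001$, $110$, $111$ have doubly stochastic transition matrices, and hence uniform stationary distributions, in both MDPs. Their combination $100$ has the uniform distribution in $\M$, but $(\frac25,\frac4{15},\frac13)$ in $\M'$. This contradicts \cite[Theorem 2.1]{ortner} for $n=3$. Still, these four policies form a Hall family, so they are complete in almost all MDPs.

For $n=4$, consider $0000$, $1000$, $0100$, $1100$, $0011$. The first four differ in only two states, so this family is not complete in any unichain MDP.
\end{exa}

We derive Theorem \ref{main} from two more general results. Let $X$ be the set of pairs $(s,a)$ with $a\in A_s$, and write $x(s):=\sum_a x(s,a)$ for $x\in\R^X$. Define the $X\times S$ matrix $Q$, the space $L$ and the vectors $x_\pi\in L$ by
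\begin{gather*}
Q((s,a),t):=p_a(s,t)-\mathbf 1_{\{s=t\}},\qquad L:=\{x\in\R^X: xQ=0\},\\
x_\pi(s,a):=\mu_\pi(s)\pi(a|s).
\end{gather*}
The first result treats a family of any size and a single target policy.

\begin{theorem}\label{crit}
Let $\Pi$ be a finite nonempty family of policies and $\pi$ a policy.
\begin{enumerate}
\item[(i)] In every unichain MDP, $\Pi$ determines $\pi$ if and only if $x_\pi$ lies in the linear span of the $x_\sigma$, $\sigma\in\Pi$.
\item[(ii)] If $\Pi$ contains a Hall family $K$ with $d(K\cup\{\pi\})<|K|$, then $\Pi$ determines $\pi$ in almost all MDPs. Otherwise it does so only in a null set of MDPs.
\end{enumerate}
\end{theorem}

The second result bounds the probability that a random policy has average reward zero. The \emph{width} of a linear functional $\varphi$ on $L$ is the least size of a set $T$ of states, each with more than one action, such that $\varphi$ is a linear combination of the functionals $x\mapsto x(s,a)$ with $s\in T$.

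\begin{theorem}\label{lo}
Let $\M$ be unichain and let $\varphi$ have width $w$. For a uniformly random deterministic policy $\pi$,
\[ \Pr\big(\varphi(x_\pi)=0\big)\le\sqrt{\frac{q-1}{w+1}}. \]
\end{theorem}

This takes the place of the Erd\H os--Littlewood--Offord inequality \cite{erdos} in Koml\'os' argument. That inequality does not apply here: each $\mu_\pi(s)$ depends on the actions in all states, so $\varphi(x_\pi)$ is in general not a sum of independent terms.

We begin the proofs with some linear algebra. The space
\[ E_\pi:=\{x\in\R^X: x(s,a)=\pi(a|s)x(s)\text{ for all }(s,a)\} \]
has dimension $N$. For $x\in E_\pi$ and $\nu=(x(s))_s$ we have $xQ=\nu(P_\pi-I)$. Hence
\begin{equation}\label{line}
L\cap E_\pi=\R\,x_\pi ,
\end{equation}
and $Q$ maps $E_\pi$ onto the space of vectors with sum zero, which contains all rows of $Q$. The space $E_K:=\sum_{\sigma\in K}E_\sigma$ has dimension $N+d(K)$, and $\R^X$ has dimension $N+d$. Therefore
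\begin{equation}\label{dim}
\dim(L\cap E_K)=d(K)+1,\qquad \dim L=d+1.
\end{equation}
The vectors $x_\pi$ of the deterministic policies span $L$. Indeed, take one such policy and its $d$ modifications in a single state. Each modification has a nonzero coordinate of its own, so these $d+1$ vectors are independent. Also, by \eqref{line}, an element of $L$ that vanishes on all pairs $(s,a)$ with $|A_s|>1$ is zero. So the width is well defined.

The next lemma removes vanishing transition probabilities. It allows us to perturb an MDP in any direction, and it makes the maximum principle strict.

\begin{lemma}\label{pos}
For every unichain MDP there is an MDP with strictly positive transition probabilities that has the same space $L$ and the same $\mu_\pi$ for all policies $\pi$.
\end{lemma}

\begin{proof}
Fix a state $t$. Let $S_0=\{t\}$, and obtain $S_{i+1}$ from $S_i$ by adding all states in which every action leads into $S_i$ with positive probability. If this process stopped at some $S_i\ne S$, each state outside $S_i$ would have an action avoiding $S_i$. A policy using these actions would be reducible. So each $s$ has a first index $i(s)$ with $s\in S_{i(s)}$.

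Let $\varepsilon>0$ be smaller than every positive transition probability, and put $f_t(s):=\varepsilon^{i(s)}$. For $s\neq t$ and $a\in A_s$ we have $\sum_u p_a(s,u)f_t(u)>\varepsilon\cdot\varepsilon^{i(s)-1}=f_t(s)$, that is,
\[ (Qf_t)(s,a)>0. \]
These inequalities persist when $f_t(t)$ is increased. By increasing these values suitably for all $t$, we can make the function $\sum_t f_t$ constant.

Let $F$ be the matrix with columns $f_t$. Then $Q^+:=\delta QF$ has zero row sums, and its entries $((s,a),t)$ with $s\ne t$ are positive. For small $\delta>0$ it is therefore the matrix of an MDP with positive transition probabilities. Its left kernel contains $L$, and equals $L$ by \eqref{dim}. By \eqref{line} the stationary distributions are unchanged.
\end{proof}

The following lemma is an instance of the theorem on generic sections of subspaces, or Dilworth truncation, see \cite{lovasz,rw}. We include a direct dimension count.

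\begin{lemma}\label{hall}
If $\Pi$ is a Hall family, then the $x_\sigma$, $\sigma\in\Pi$, are linearly independent in almost all MDPs. Otherwise they are dependent in every unichain MDP.
\end{lemma}

\begin{proof}
The second claim follows from \eqref{dim}. For the first, fix $K\subseteq\Pi$ with $k:=|K|\ge2$. It suffices to show that the $x_\sigma$, $\sigma\in K$, are minimally dependent only in a null set of MDPs.

The tuples $y\in\prod_{\sigma\in K}E_\sigma$ with $\sum_\sigma y_\sigma=0$ form a vector space of dimension
\[ kN-N-d(K)\le(k-1)(N-1). \]
Let $Y$ be the set of its unit vectors whose components span a space of dimension $k-1$. This set is semialgebraic, of dimension less than $(k-1)(N-1)$.

Let $\mathcal Q$ be the vector space of $X\times S$ matrices with zero row sums. For each $y\in Y$, the equations $y_\sigma Q=0$, $\sigma\in K$, define a subspace of $\mathcal Q$ of codimension $(k-1)(N-1)$. So the pairs $(y,Q)$ satisfying these equations form a semialgebraic set of dimension less than $\dim\mathcal Q$, and its projection to $\mathcal Q$ is a null set. If an MDP has a minimal dependence $\sum_{\sigma\in K}c_\sigma x_\sigma=0$, then a multiple of $(c_\sigma x_\sigma)_\sigma$ lies in $Y$. Hence the matrix $Q$ of that MDP lies in this null set.
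\end{proof}

\begin{proof}[Proof of Theorem \ref{crit}]
(i) Suppose that $x_\pi$ lies in the span. If $Q'$ belongs to another unichain MDP with the same $\mu_\sigma$, then $x_\sigma Q'=0$ for all $\sigma\in\Pi$. Hence $x_\pi Q'=0$, so $\mu_\pi$ is stationary for $\pi$ in that MDP too.

If $x_\pi$ is not in the span, choose a column vector $r\in\R^X$ with $x_\sigma r=0$ for all $\sigma\in\Pi$ and $x_\pi r\ne0$. Take $Q^+$ from Lemma \ref{pos} and a nonzero row vector $b\in\R^S$ with sum zero. For small $\varepsilon>0$, the matrix $Q':=Q^++\varepsilon\,rb$ belongs to an MDP with positive transition probabilities. It satisfies $x_\sigma Q'=0$ for all $\sigma\in\Pi$, while $x_\pi Q'\neq0$. So $\pi$ is not determined.

(ii) The case $\pi\in\Pi$ is trivial, with $K=\{\pi\}$. Let $\pi\notin\Pi$. By Lemma \ref{hall}, outside a null set of MDPs the independent subfamilies of $\Pi\cup\{\pi\}$ are exactly its Hall subfamilies. Consider such an MDP.

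If $K$ is as in the statement, then $K$ is independent and $K\cup\{\pi\}$ is not, so $x_\pi$ is in the span. Conversely, let $K\subseteq\Pi$ be minimal such that its vectors span $x_\pi$. Then $K\cup\{\pi\}$ is minimally dependent. All its proper subsets are thus Hall families, while it is not one itself. This forces $d(K\cup\{\pi\})<|K|$.
\end{proof}

The next proof compares the advantage functions of different policies, much as Mansour and Singh compare sets of improvable states \cite[Lemma 5]{ms}. It then applies Bollob\'as' set-pair inequality \cite{boll}, whose usual proof by random orderings we repeat.

\begin{proof}[Proof of Theorem \ref{lo}]
By Lemma \ref{pos} we may assume that all transition probabilities are positive. Write $\varphi(x)=xr$ with $r\in\R^X$, and let $Z$ be the set of deterministic policies with $\varphi(x_\pi)=0$. For each $v\in\R^S$, the vector $r_v:=r+Qv$ represents the same functional on $L$. Hence $Z$ contains the set
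\[ F_v:=\{\pi\text{ deterministic}: r_v(s,\pi(s))=0\text{ for all }s\}. \]
Conversely, let $\pi\in Z$. Then $(r(s,\pi(s)))_s$ is orthogonal to $\mu_\pi$, so it equals $(I-P_\pi)v$ for some $v$. This means $\pi\in F_v$. Adding a constant to $v$ changes nothing. So $Z=\bigcup_{v\in V}F_v$ for a finite set $V$ of vectors that vanish in one fixed state and have $F_v\neq\emptyset$.

For distinct $u,v\in V$, the function $u-v$ is not constant. In a state $s$ where it is maximal, positivity gives $(Q(u-v))(s,a)<0$, that is,
\begin{equation}\label{max}
r_u(s,a)<r_v(s,a)\qquad\text{for all }a\in A_s .
\end{equation}
In particular, the sets $F_v$ are pairwise disjoint.

Now select two actions in each of the $n$ states that offer a choice. Let $C$ be the set of the $2^n$ deterministic policies that use only selected actions there. For $v\in V$ with $F_v\cap C\neq\emptyset$, let $U_v$ be the set of states in which a selected action has $r_v>0$. Define $D_v$ likewise with $r_v<0$. In each of the $n$ states at least one selected action has $r_v=0$. Thus $U_v\cap D_v=\emptyset$, and
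\[ |F_v\cap C|=2^{n-J_v},\qquad\text{where }J_v:=|U_v|+|D_v|. \]

Suppose that $u\ne v$, $\sigma\in F_u\cap C$ and $\tau\in F_v\cap C$. The state $s$ in \eqref{max} satisfies $r_v(s,\sigma(s))>0$ and $r_u(s,\tau(s))<0$. So $U_v\cap D_u\neq\emptyset$, and by symmetry $U_u\cap D_v\ne\emptyset$. In a uniformly random ordering of $S$, the events ``all of $U_v$ precedes all of $D_v$'' are therefore mutually exclusive. They have probabilities $\binom{J_v}{|U_v|}^{-1}$. Since $\binom Ji\le2^J/\sqrt{J+1}$, we obtain
\begin{equation}\label{lym}
\sum_{v:\,F_v\cap C\ne\emptyset}\frac{|F_v\cap C|}{|C|}\sqrt{J_v+1}\le1 .
\end{equation}

Finally we average over $C$. Draw $\pi$ uniformly. In each of the $n$ states select $\pi(s)$ together with a second action $\pi'(s)$, drawn independently and uniformly from $A_s\setminus\{\pi(s)\}$. Given the resulting set $C$, the policy $\pi$ is uniform on $C$. If $\pi\in F_v$, put $J:=J_v$. Then \eqref{lym} yields
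\[ \E\big[\mathbf 1_{\{\pi\in Z\}}\sqrt{J+1}\,\big]\le1 . \]
Condition on a policy $\pi\in F_v$. Then $J$ counts the states with $r_v(s,\pi'(s))\neq0$. Every state in which $r_v(s,\cdot)$ is not identically zero has more than one action, and there are at least $w$ such states because $r_v$ represents $\varphi$. So $J$ stochastically dominates a binomial variable $Y$ with parameters $w$ and $1/(q-1)$. We have $\E[1/(Y+1)]\le(q-1)/(w+1)$, and Jensen's inequality gives
\[ \E\big[\sqrt{J+1}\mid\pi\big]\ge\big(\E[1/(Y+1)]\big)^{-1/2}\ge\sqrt{\frac{w+1}{q-1}}. \]
The last two displays prove the theorem.
\end{proof}

We also need a version of Odlyzko's bound \cite{odl} on the number of vertices of a cube that lie in a subspace.

\begin{lemma}\label{odl}
Let $W$ be a subspace of codimension $j$ in $L$. For a uniformly random deterministic policy $\pi$, we have $\Pr(x_\pi\in W)\le(1-1/q)^j$.
\end{lemma}

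\begin{proof}
We use induction on $n$, keeping $q$ fixed as an upper bound for the sizes of the action sets. For $n=0$ there is only one policy, $L=\R\,x_\pi$, and the claim is clear.

Let $|A_s|>1$. The functionals $x\mapsto x(s,a)$, $a\in A_s$, are independent on $L$, as one sees by evaluating them at deterministic policies. Let $R$ be the $j$-dimensional space of functionals on $L$ that vanish on $W$. Let $R'\subseteq R$ consist of those of the form $\sum_a r(a)x(s,a)$, and put $i:=\dim R'$. If $x_\pi\in W$, then $r(\pi(s))=0$ for every member of $R'$. This leaves at most $|A_s|-i$ possible values of $\pi(s)$.

Fixing $\pi(s)=a$ gives a unichain MDP whose space is
\[ L_a=\{x\in L:x(s,b)=0\text{ for all }b\ne a\}. \]
A functional in $R$ that vanishes on $L_a$ is a combination of these $x(s,b)$, and so lies in $R'$. Hence $W\cap L_a$ has codimension at least $j-i$ in $L_a$. By induction,
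\[ \Pr(x_\pi\in W)\le(1-i/q)(1-1/q)^{j-i}\le(1-1/q)^j.\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The vectors of the deterministic policies span $L$. So by Theorem \ref{crit}(i), a family determines all deterministic policies if and only if its vectors span $L$, and then it is complete. Together with \eqref{dim} and Lemma \ref{hall}, this proves (iii) and the first claim of (i).

For (ii), consider the map
\[ \Phi_\pi:L\to\R^{d+1},\qquad x\mapsto\Big(\sum_s x(s),\ \big(x(t,a)-\pi(a|t)x(t)\big)_{(t,a)}\Big), \]
where $(t,a)$ runs through the column indices of $B$. In each state $t$, the differences $x(t,a)-\pi(a|t)x(t)$ sum to zero over all actions. So $\Phi_\pi(x)=0$ implies $x\in E_\pi$, and then $x=0$ by \eqref{line}. Thus $\Phi_\pi$ is an isomorphism. The rows of $(\mathbf 1\,|\,B)$ are the vectors $\Phi_\pi(x_{\pi_k})$, which proves the criterion. Since $\Phi_\pi(x_\pi)=(1,0,\dots,0)$, we have $x_\pi=\sum_kc_kx_{\pi_k}$, where $c$ is the first row of $(\mathbf 1\,|\,B)^{-1}$. Cramer's rule now gives the formula.

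It remains to prove the probability bound in (i). We follow the scheme of Koml\'os' proof. Put
\[ m:=d+1,\qquad\gamma:=(16q)^{-2},\qquad\ell:=\lfloor\gamma m\rfloor, \]
and let $x_1,\dots,x_m$ be the vectors of the random policies. We may assume $m\ge3$, so that $d-\ell\ge m/2$. Using $\gamma\ln(e/\gamma)\le2\sqrt\gamma$, we get
\begin{equation}\label{est}
\sum_{i\le\ell}\binom mi\le(e/\gamma)^{\gamma m}\le e^{m/(8q)},\qquad(1-1/q)^{d-\ell}\le e^{-m/(2q)}.
\end{equation}

First we exclude functionals of small width. Fix a set $T$ of at most $\ell/q$ of the $n$ states that offer a choice. The functionals $x(s,a)$, $s\in T$, span a space $R_0$ of functionals on $L$ of dimension at most $\ell$. Let $R_i\subseteq R_0$ consist of those that vanish on $x_1,\dots,x_i$. Call step $i$ \emph{idle} if $R_i=R_{i-1}\ne\{0\}$. By Lemma \ref{odl}, each step is idle with probability at most $1-1/q$, given the previous steps. If $R_d\ne\{0\}$, then at least $d-\ell$ of the first $d$ steps are idle. This has probability at most $\binom d\ell(1-1/q)^{d-\ell}$. We sum over $T$, using $n\le m$ and \eqref{est}. With probability at least $1-e^{-m/(4q)}$, every nonzero functional that vanishes on $x_1,\dots,x_d$ thus has a width $w$ with $qw\ge\ell+1>\gamma m$.

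Such a functional exists because $\dim L=d+1$. Applying Theorem \ref{lo} to it and to the last policy gives
\begin{equation}\label{last}
\Pr\big(x_m\in\operatorname{span}(x_1,\dots,x_d)\big)\le e^{-m/(4q)}+\frac{q}{\sqrt{\gamma m}} .
\end{equation}

Next we exclude short dependences. In a minimally dependent subfamily of size at most $\ell$, the last vector lies in the span of the others, and this span has codimension at least $d-\ell$. By Lemma \ref{odl} and \eqref{est}, such a subfamily exists with probability at most $e^{-m/(4q)}$.

If $x_1,\dots,x_m$ are dependent and there is no such subfamily, then more than $\gamma m$ of them each lie in the span of the remaining ones. By symmetry and Markov's inequality, this has probability at most $1/\gamma$ times the probability in \eqref{last}. Altogether, the probability of a dependence is at most
\[ (1+256q^2)\,e^{-m/(4q)}+\frac{4096\,q^4}{\sqrt m}\le\frac{5000\,q^4}{\sqrt m}, \]
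where we used $e^{-m/(4q)}\le2\sqrt{q/m}$.
\end{proof}

\section{The Worst Case}

Theorem \ref{main} allows either exceptional families or exceptional MDPs. We close by showing what happens in the setting of \cite{ortner} when no exceptions are allowed.

\begin{theorem}\label{worst}
Let $q=2$, and consider deterministic policies only.
\begin{enumerate}
\item[(i)] Any $2^{n-1}+1$ distinct policies are complete in every unichain MDP. For $n\geq2$ this number cannot be lowered, even for families that use both actions in each of the $n$ states.
\item[(ii)] Given $n+1$ distinct policies that use both actions in each of the $n$ states, and a policy $\pi$, it is coNP-hard to decide whether they determine $\pi$ in every unichain MDP.
\end{enumerate}
\end{theorem}

Part (ii) is modelled on the hardness of recognizing sign patterns that force full rank \cite{klm}. In contrast, the Hall condition for deterministic policies can be tested in polynomial time. It says that each nonempty $K\subseteq\Pi$ uses at least $|K|+N-1$ pairs $(s,a)$. By Hall's marriage theorem, this holds if and only if, whichever policy is repeated $N$ times, the resulting policies can be matched to distinct pairs that they use.

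\begin{proof}[Proof of Theorem \ref{worst}]
(i) By Lemma \ref{odl}, a proper subspace of $L$ contains the vectors of at most $2^{n-1}$ policies. In the uniform MDP, the $2^{n-1}$ policies with $\pi(s_1)=\pi(s_2)$ have their vectors in the proper subspace $x(s_1,1)=x(s_2,1)$.

(ii) Take a 3-CNF formula with $k$ variables. By adding unused variables or repeating clauses, we may assume that it has $k+1$ clauses. Put $m:=2k+1$, and let $G$ consist of the $2k$ literals and one further element $z$. Define $m$ subsets $G_1,\dots,G_m$ of $G$ as follows. For each variable take its two literals, and for each clause take its literals together with $z$.

Let $S:=G\cup\{h_1,\dots,h_m\}$ with actions $0,1$ in every state, so that $n=2m$. Identify a policy with the set of states in which it plays $1$. Let $\pi:=\{z\}$, and let $\Pi$ consist of the $n+1$ policies
\[ \emptyset,\qquad\{h_i\},\qquad\pi_i:=\{h_i\}\cup G_i\qquad(1\le i\le m). \]
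They use both actions in every state. We claim that $\Pi$ fails to determine $\pi$ in some unichain MDP if and only if the formula is satisfiable.

Since $\Phi_\emptyset$ is an isomorphism, each functional on $L$ has the form $g\sum_sx(s)+\sum_sr(s)x(s,1)$. It vanishes on the vectors of $\emptyset$ and of all $\{h_i\}$ exactly when $g=0$ and all $r(h_i)=0$. By Theorem \ref{crit}(i), $\pi$ is therefore undetermined if and only if some $r\in\R^G$ satisfies
\begin{equation}\label{sat}
r(z)=-1,\qquad\sum_{j\in G_i}\mu_{\pi_i}(j)\,r(j)=0\quad(1\le i\le m).
\end{equation}
If \eqref{sat} holds, then each clause contains a literal with $r>0$, and no variable has $r>0$ on both its literals. So the formula is satisfiable.

Conversely, take a satisfying assignment. Let $r=1$ on the true literals and $r=-1$ on the rest of $G$. Each $G_i$ contains both signs, so there are numbers $w_{ij}\ge m$, $j\in G$, with $\sum_{j\in G_i}w_{ij}r(j)=0$. For small $\varepsilon>0$ define an MDP as follows. From $h_i$, move to each $j\in G$ with probability $\varepsilon$ under action $0$, and with probability $\varepsilon(w_{ij}-m+1)$ under action $1$. With the remaining probability, and always from states in $G$, move to a uniformly chosen state among $h_1,\dots,h_m$.

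This MDP is unichain. Under $\pi_i$ the states $h_1,\dots,h_m$ have a common stationary probability $\eta_i$, and so $\mu_{\pi_i}(j)=\varepsilon\eta_iw_{ij}$ for $j\in G$. Thus \eqref{sat} holds.
\end{proof}

\end{document}
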